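# When is relative monotonicity necessary? Variational inequalities over product sets with information constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider box-constrained affine variational inequalities in which each scalar variable is a random variable, measurable with respect to its own σ-field. For a matrix with positive diagonal, we prove that a solution exists for all σ-fields and all bounded data if and only if each irreducible component is relatively monotone or becomes a Z-matrix after changing the signs of some variables. For approximate solvability, exactly one further class of components is allowed.

*Keywords:* Variational inequalities; Product sets; Relative monotonicity; Z-matrices; Bayesian equilibria

## 1. Introduction

Konnov [8] showed that a variational inequality (VI) over a product of weakly compact convex sets remains solvable if monotonicity holds only after the blocks of the mapping are multiplied by positive weights. Such weights go back to Rosen [12]. One illustration in [8] is the box-constrained affine VI with an M-matrix. In finite dimensions, however, a bounded box gives a solution for every matrix. It is therefore natural to ask whether the weights become necessary when the same problem is placed in infinite dimensions.

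A standard way to do this is to let each variable depend on private information. The resulting VIs describe quadratic teams (Radner [11]) and Bayesian games with linear best responses (Ui [17]). Equilibria of Bayesian games are known to exist under restrictions on the information [10]. Without such restrictions, they exist under weighted monotonicity [8,17], for concave potentials [6], and under strategic complementarity [18]. On the other hand, Simon [14] constructed a game without measurable equilibria. Hellman [7] and Simon and Tomkowicz [15] constructed games without approximate equilibria, in the interim and ex ante senses respectively. These are particular games, and they do not locate the boundary of the existence theory. Converses of Minty's theorem (see e.g. [9]) concern the dual VI instead.

The goal of this paper is to find this boundary for scalar variables and matrices with positive diagonal. We show that relative monotonicity and the Z-property up to signs, both of which M-matrices possess, are the only properties of an irreducible matrix that guarantee a solution for all information and data (Theorem 1). Approximate solutions are guaranteed in just one further case, that of a weighted saddle function which is concave in the maximizing variables (Theorem 2). Sufficiency follows from known arguments. The new part is necessity: *every* other matrix admits a counterexample.

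In our notation, $E$ denotes expectation, $\|\cdot\|$ the $L^2$ norm, $t_+=\max\{t,0\}$, and $\Pi$ the projection of $\mathbb R$ onto $[-1,1]$. A square matrix $B$ is a P-matrix if for each $y\ne0$ there is an index $j$ with $y_j(By)_j>0$.

## 2. Basic definitions

Let $M=\{1,\dots,m\}$. Throughout, $A=(a_{st})$ is a real $m\times m$ matrix with $a_{ss}>0$ for all $s\in M$.

An *environment* consists of a probability space $(\Omega,\mathcal F,P)$, sub-σ-fields $\mathcal F_s$, $s\in M$, and a bounded random vector $q$ in $\mathbb R^m$. Set

$$K_s=\{u_s\in L^2(\mathcal F_s)\mid |u_s|\le1\},\qquad K=\prod_{s\in M}K_s,\qquad G_s(u)=E[(Au+q)_s\mid\mathcal F_s].$$

We study the following VI: Find $u\in K$ such that

$$\sum_{s\in M}\langle G_s(u),v_s-u_s\rangle\ge0\qquad\forall v\in K.\tag{1}$$

Its gap function

$$\gamma(u)=\sup_{v\in K}E\langle Au+q,u-v\rangle$$

is Lipschitz on $K$, is a sum of nonnegative terms indexed by $s$, and vanishes exactly at solutions. We call VI (1) *approximately solvable* if $\inf_K\gamma=0$.

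If player $s$ observes $\mathcal F_s$ and has the cost $\frac12a_{ss}u_s^2+u_s(\sum_{t\ne s}a_{st}u_t+q_s)$, then the solutions of (1) are the Bayesian equilibria. Approximate solvability means that ex ante $\varepsilon$-equilibria exist for all $\varepsilon>0$.

Draw an arc from $s$ to $t$ when $a_{st}\ne0$. The principal submatrices $A_S$ corresponding to the strongly connected components $S$ of this graph are the *components* of $A$.

**Definition 1.** A component $A_S$ is said to be

(a) *relatively monotone*, if there are $\alpha_s>0$ such that $\sum_{s\in S}\alpha_sx_s(A_Sx)_s\ge0$ for all $x$;

(b) *balanced*, if there are $\varepsilon_s\in\{-1,1\}$ such that $\varepsilon_s\varepsilon_ta_{st}\le0$ for all distinct $s,t\in S$;

(c) *of saddle type*, if there are $\alpha_s\ne0$ such that $H=\operatorname{diag}(\alpha)A_S$ is symmetric and its principal submatrix on $N=\{s\mid\alpha_s<0\}$ is negative semidefinite.

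Property (a) is that of [8] with equal weight vectors. In (c), $N$ may be empty, which gives weighted potential games. No convexity is required outside $N$.

## 3. Existence results

**Lemma 1.** *If each component of $A$ satisfies (a) or (b), then VI (1) is solvable. If each satisfies (a), (b) or (c), then VI (1) is approximately solvable.*

**Proof.** Order the components so that the rows of each involve only its own variables and earlier ones. Treating them in turn, we can absorb the earlier variables into $q$. Thus we may assume $S=M$.

(a) The mapping $G$ is continuous and relatively monotone, and $K$ is convex and weakly compact. Under these conditions a solution exists by [8, Theorem 1].

(b) We argue as in [18]. After changing signs, $a_{st}\le0$ for $s\ne t$. For small $\tau>0$, the mapping $u\mapsto(\Pi(u_s-\tau G_s(u)))_{s\in M}$ is isotone on the complete lattice $K$. By Tarski's theorem [16] it has a fixed point, which solves (1).

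(c) The functional $\Phi(u)=E[\frac12\langle Hu,u\rangle+\sum_s\alpha_sq_su_s]$ has partial gradients $\alpha_sG_s(u)$. Write $u=(x,y)$ with $y=(u_s\mid s\in N)$. Fix $\varepsilon>0$, let $y(x)$ maximize $\Phi(x,y)-\varepsilon\|y\|^2$ over feasible $y$, and let $V(x)$ be the maximum value. By strong concavity, $y(\cdot)$ is Lipschitz and $V$ has the Lipschitz gradient $\nabla_x\Phi(x,y(x))$. For feasible $x,x'$ and $0<t\le1$, it follows that

$$t\langle\nabla V(x),x-x'\rangle\le V(x)-\inf V+O(t^2).$$

Hence, along a minimizing sequence of $V$, the terms of $\gamma(x,y(x))$ with $s\notin N$ tend to zero. By optimality of $y(x)$, the term with $s\in N$ is at most $4\varepsilon/|\alpha_s|$. Since $\varepsilon$ is arbitrary, the result follows. □

## 4. Reduction to polynomial problems

We now show that a component outside these classes can reproduce very general problems. The use of auxiliary players for such a purpose is familiar from complexity theory; see e.g. [5]. Here, however, the matrix is prescribed and only the environment can be chosen. Fix a component $A_S$.

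**Definition 2.** Let $J$ be a finite set of *nodes* with *labels* $\pi:J\to S$. Let $J$ be covered by finitely many sets $J_i$, on each of which $\pi$ is injective, and let $\mu_i>0$. The matrix $B$ with entries

$$b_{jl}=a_{\pi(j)\pi(l)}\sum_{i:\ j,l\in J_i}\mu_i$$

is called a *lift*.

A matrix $C$, indexed by a labelled set $J^0$, is *attainable* if there is a lift $B$ on a disjoint union $J^0\cup J^1$ such that $B_{11}$ is a P-matrix, $Z=-B_{11}^{-1}B_{10}$ maps $[-1,1]^{J^0}$ into $[-1,1]^{J^1}$, and $C=B_{00}+B_{01}Z$. We allow $J^1=\emptyset$.

A label $r$ is *free* if every $1\times1$ matrix with label $r$ is attainable.

Principal submatrices of lifts are lifts. Since $a_{ss}>0$, singleton sets $J_i$ let us add any nonnegative diagonal matrix to a lift. Positive multiples of attainable matrices are attainable. So are their sums, after extension by zeros: take the sets $J^1$ disjoint and add the lifts.

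We say that $B$ *reverses* a vector $z\ne0$ if $z_j(Bz)_j<0$ whenever $z_j\ne0$.

**Lemma 2.** *If a lift reverses $z$, then some node in the support of $z$ has a free label.*

**Proof.** Replace $z$ by a reversed vector of minimal support within the given one, and restrict $B$ to this support. Normalize so that $z_{j_0}=\max_j|z_j|=1$, and take $J^0=\{j_0\}$. For $j\ne j_0$, add the positive number $-(Bz)_j/z_j$ to $b_{jj}$. The new lift $B'$ satisfies $(B'z)_j=0$ for $j\ne j_0$.

By minimality, $B$ reverses no vector supported in $J^1$, so $B'_{11}$ is a P-matrix. Also, $Z=(z_j\mid j\ne j_0)$. Thus the negative number $(Bz)_{j_0}$ is attainable. Scaling it and adding nonnegative numbers gives all real numbers. □

**Lemma 3.** *If $A_S$ is not relatively monotone, then there is a free label.*

**Proof.** Write $A$ for $A_S$, and note that $|S|\ge2$. We proceed in three steps. The first is a variant of the alternative theorem in [3].

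(i) *There is a symmetric positive definite $\Sigma$ with $(A\Sigma)_{ss}<0$ for all $s$.* Otherwise the convex cone of diagonals of $A\Sigma$, with $\Sigma$ positive semidefinite, misses the open negative orthant. Separation gives $\alpha\ge0$, $\alpha\ne0$, with $\sum_s\alpha_sx_s(Ax)_s\ge0$ for all $x$. If $\alpha_s>0=\alpha_t$, then $a_{ss}x_s^2+a_{st}x_sx_t\ge0$ for all $x_s,x_t$, so $a_{st}=0$. Strong connectivity now makes all $\alpha_s$ positive, a contradiction.

(ii) *Discretization.* Let $U$ be uniform on the Euclidean unit ball and set $v=\Sigma^{1/2}U$. By symmetry,

$$E[(Av)_s\mid v_s]=-c_sv_s,\qquad c_s=-(A\Sigma)_{ss}/\Sigma_{ss}>0.$$

For small $\delta>0$, put $y_s=0$ if $|v_s|<\delta$. Otherwise obtain $y_s$ by rounding $v_s$ away from zero to a multiple of $\delta^2$. On $\{|v_s|\ge\delta\}$ we have

$$\big|E[(Ay)_s\mid v_s]+c_sv_s\big|\le C\delta^2+C\delta\sum_{t\ne s}P(|v_t|<\delta\mid v_s).$$

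If $|v_s|\le\frac12\sqrt{\Sigma_{ss}}$, then $U$ is conditionally uniform on a section of the ball of radius at least $\sqrt3/2$. Since $\Sigma$ is nonsingular, $v_t$ then has a uniformly bounded conditional density, and the right-hand side is $O(\delta^2)$. For larger $|v_s|$ it is $O(\delta)$. Hence, for small $\delta$, the signs of $E[(Ay)_s\mid v_s]$ and $y_s$ are opposite wherever $y_s\ne0$.

(iii) *The lift.* Take as nodes the pairs $(s,a)$ with $a\ne0$ and $P(y_s=a)>0$, with label $s$. For each nonzero value $b$ of $y$ having positive probability, set $J_b=\{(s,b_s)\mid b_s\ne0\}$ and $\mu_b=P(y=b)$. The vector $z_{(s,a)}=a$ satisfies

$$(Bz)_{(s,a)}=E[(Ay)_s;\ y_s=a].$$

By (ii) it is reversed, and Lemma 2 applies. □

**Lemma 4.** *Suppose that $A_S$ satisfies neither (a) nor (b).*

(i) *If $r$ is free, every symmetric matrix with all labels equal to $r$ is attainable.*

(ii) *If (c) also fails, there are labels $r^+,r^-$, possibly equal, and a number $\theta>0$ with the following property. For every finite disjoint union $I^+\cup I^-$ and every symmetric $H$ indexed by it, the matrix $DH$ is attainable with labels $r^\pm$ on $I^\pm$. Here $D$ is diagonal, with entries $1$ on $I^+$ and $-\theta$ on $I^-$.*

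**Proof.** A *walk* is any sequence $w=(s_0,\dots,s_L)$ in $S$ with consecutive terms distinct. Set

$$b(w)=\prod_{i=1}^L(-a_{s_{i-1}s_i}),\qquad b'(w)=\prod_{i=1}^L(-a_{s_is_{i-1}}).$$

For $L\ge1$, take nodes $0,\dots,L$ with labels $s_i$, sets $J_i=\{i-1,i\}$, weights $\mu_i=1$, and $J^0=\{0,L\}$. Adding a large diagonal on $J^1$ ensures the conditions of Definition 2. Since $B$ is tridiagonal, Cramer's rule shows that the off-diagonal entries of $C$ are

$$(c_{0L},c_{L0})=-(b(w),b'(w))/\det B_{11},\qquad\det B_{11}>0.\tag{2}$$

For free labels the diagonal can be adjusted arbitrarily. Thus it suffices to attain the required off-diagonal pairs and add the resulting matrices. For two given free labels, these pairs form a convex cone. If the labels coincide, the cone is invariant under interchange of coordinates.

(i) There is a closed walk $w$ at $r$ with $b(w)<0$. Otherwise, appending a fixed return walk shows that all walks from $r$ to $s$ with $b\ne0$ give the same sign $\varepsilon_s$ of $b$, and these signs satisfy (b).

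If $b'(w)\le0$, then $b(w)+b'(w)<0$. If $b'(w)>0$, then $w$ followed by its reverse has $b+b'<0$. Traversing $w$ twice gives $b+b'>0$. Adding each pair (2) to its interchange, we attain both $(1,1)$ and $(-1,-1)$. This proves (i).

(ii) Take a free label $r$ by Lemma 3. Suppose some closed walk at $r$ has $b\ne b'$. Then the cone contains the line through $(1,1)$ and points on both sides of it, so it is the whole plane. We take $r^\pm=r$ and $\theta=1$.

Suppose now that $b=b'$ for all closed walks at $r$. We use the classical cycle criterion for symmetrizability. Choose walks $w_s$ from $r$ to $s$ and $w^s$ from $s$ to $r$ with $b\ne0$. Then

$$\alpha_s=b(w_s)/b'(w_s)=b'(w^s)/b(w^s)$$

is well defined and nonzero. The closed walk formed by $w_s$, $(s,t)$ and $w^t$ gives $\alpha_sa_{st}=\alpha_ta_{ts}$.

Since (c) fails, the principal submatrix of $\operatorname{diag}(\alpha)A_S$ on $\{\alpha_s<0\}$ has a positive eigenvalue. Its eigenvector, extended by zeros, is reversed by $A_S$, which is itself a lift. Lemma 2 gives a free label $r^-$ with $\alpha_{r^-}<0$. Using $-\alpha$, we obtain a free label $r^+$ with $\alpha_{r^+}>0$.

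Every walk from $r^+$ to $r^-$ satisfies $b'=-\theta b$, where $\theta=-\alpha_{r^+}/\alpha_{r^-}>0$. Both signs of $b$ occur, because we may first traverse a closed walk with $b<0$. Thus $\pm(1,-\theta)$ are attainable pairs. Together with (i) for $r^+$ and $r^-$, this proves (ii). □

We next describe the problems to be reproduced.

**Definition 3.** A *model* consists of a probability space $\Omega$, a bounded random vector $\eta$, disjoint finite sets $I^\pm$, measurable spaces $T^\pm$, measurable signals $t_j:\Omega\to T^\pm$ for $j\in I^\pm$, and a $C^1$ function $p(u,\eta)$.

A *strategy* $h$ is a pair of measurable functions $h^\pm:T^\pm\to[-1,1]$. It defines $u_j=h^\pm(t_j)$ for $j\in I^\pm$. Its gap is $\Gamma(h)=\Gamma^+(h)+\Gamma^-(h)$, where

$$\Gamma^\pm(h)=\sup_{h'}\ \pm E\sum_{j\in I^\pm}\partial_jp(u,\eta)\,(u_j-u'_j)$$

and $u'$ corresponds to the strategy $h'$. The model is *polynomial* if $p$ is a polynomial, and *one-sided* if $I^-=\emptyset$.

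Thus $\Gamma(h)=0$ is the first-order condition for minimizing $Ep$ in $h^+$ and maximizing it in $h^-$. Several unknown functions on one side can be merged into one by taking the disjoint union of their domains.

**Lemma 5.** *Suppose that $A_S$ satisfies neither (a) nor (b), and let a polynomial model be given. If the model is not one-sided, suppose that (c) fails as well. Then there is an environment for $A$ such that solvability of VI (1) implies $\Gamma(h)=0$ for some $h$, and approximate solvability implies $\inf\Gamma=0$.*

**Proof.** (i) *Passing to a quadratic function.* Choose an odd $n\ge\max\{3,\deg p\}$. Let $\zeta$ have density proportional to $t^{n-3}$ on $[-\frac12,\frac12]$. For $|t|\le\frac12$ we have $\Pi(t+1-\zeta)=1-(\zeta-t)_+$. Differentiating the expectation twice gives

$$E\,\Pi(t+1-\zeta)=a+bt-\kappa t^{n-1}\tag{3}$$

for some constants $a,b$ and $\kappa>0$.

The $n$th powers of affine functions span the polynomials of degree at most $n$. Since $n$ is odd, we can write $p=\frac\kappa n\sum_lc_l\ell_l^n$ with $c_l>0$, where each $\ell_l(u,\eta)$ is affine and $|\ell_l|\le\frac12$ for all admissible arguments.

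Enlarge $\Omega$ by independent copies $\zeta_l$ of $\zeta$. Add to $I^+$ new variables $y_l$ with signals $(l,\omega)$, which take values in new disjoint parts of $T^+$. Put

$$\Psi=\sum_lc_l\Big[\tfrac12y_l^2-y_l(\ell_l+1-\zeta_l)+a\ell_l+\tfrac12b\ell_l^2\Big].$$

In the variables $x^0=(u,y)$, the Hessian $H$ of $\Psi$ is constant. By Lemmas 3 and 4, $C=DH$ is attainable; in the one-sided case $D$ is the identity and $r^+$ is any free label. Moreover, $D\nabla\Psi=Cx^0+f$ with a bounded random vector $f$.

(ii) *The environment.* Let $B$ be a lift attaining $C$. For $j\in J^1$ set $f_j=0$ and $t_j(\omega)=(j,\omega)$. Regard all signals as taking values in the disjoint union of $T^+$, $T^-$ and $J^1\times\Omega$.

A state is a pair $(\omega,i)$, where $i$ is drawn independently of $\omega$ with probability $\mu_i/\mu$, $\mu=\sum_i\mu_i$. If $s=\pi(j)$ for some $j\in J_i$, player $s$ observes only $t_j(\omega)$. Otherwise $s$ is *idle* and observes a special symbol $*$. Let $\mathcal F_s$ be generated by this observation. Set

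$$q_s(\omega,i)=\begin{cases}1+\sum_t|a_{st}|,&s\text{ idle},\\[2pt] f_j(\omega)\big/\sum_{k:\,j\in J_k}\mu_k+\sum_{t\text{ idle}}a_{st},&s=\pi(j),\ j\in J_i.\end{cases}$$

Each element of $K_s$ is a measurable function $h_s$ of the observation. Put $x_j=h_{\pi(j)}(t_j)$, and let $h^\pm$ be the restriction of $h_{r^\pm}$ to the original space $T^\pm$. If all idle values $h_s(*)$ equal $-1$, summation over $i$ gives

$$\mu\gamma=\sup_{x'}E\langle Bx+f,x-x'\rangle,\tag{4}$$

where $x'$ ranges over vectors of the same form. The functions $h^+$, $h^-$, $y_l$ and $x_j$, $j\in J^1$, can be varied independently. Hence (4) splits into nonnegative terms corresponding to them.

(iii) *Eliminating the auxiliary variables.* Take a sequence in $K$ with $\gamma\to0$. When $s$ is idle, the $s$th coordinate of the affine mapping is at least $1$. Therefore $h_s(*)\to-1$ for each player who is ever idle, and we may replace these values by $-1$.

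The variables $x^1=(x_j\mid j\in J^1)$ are arbitrary measurable functions of $\omega$ with values in the cube. Their term in (4) is therefore

$$E\sum_{j\in J^1}\big(|(Bx)_j|+x_j(Bx)_j\big).$$

The integrand vanishes exactly when $x^1$ solves the box-constrained VI with mapping $B_{10}x^0+B_{11}x^1$. One solution is $Zx^0$. It is the only one, because the difference $d$ of two solutions satisfies $d_j(B_{11}d)_j\le0$ for all $j$. The integrand is continuous on a compact cube, so $x^1-Zx^0\to0$ in probability, and hence in $L^2$. Consequently, the $J^0$-part of $Bx+f$ equals $D\nabla\Psi+o(1)$.

The same argument for $y_l$ gives $y_l-\Pi(\ell_l+1-\zeta_l)\to0$. The variables $u,u',\eta$ do not depend on the $\zeta_l$. By (3), averaging $\nabla_u\Psi$ over the $\zeta_l$ yields

$$\kappa\sum_lc_l\ell_l^{n-1}\nabla_u\ell_l+o(1)=\nabla_up+o(1).$$

The remaining terms of (4) are thus $\Gamma^+(h)+\theta\Gamma^-(h)+o(1)$, so $\Gamma(h)\to0$. For an exact solution, apply this to a constant sequence. □

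## 5. Two unsolvable models

The functional in the next lemma resembles Shkarin's quartic counterexample to Rolle's theorem [13]. The additional difficulty is to exclude stationary points created by the pointwise constraint.

**Lemma 6.** *There is a one-sided polynomial model with $\Gamma(h)>0$ for all $h$.*

**Proof.** Let $T^+=\{-1,1\}^{\mathbb Z}$ carry the uniform product measure. Let $\tau$ be the shift, $\xi(\omega)=\omega_0$, and $\delta=10^{-3}$. For independent $\omega,\omega'\in T^+$, take the signals $\omega,\tau\omega,\omega'$, the vector $\eta=(\xi(\omega),\xi(\omega'))$, and

$$p=\tfrac12(u_1+u_2)^2+\tfrac14\big((u_1+\delta\eta_1)^2-4\delta^2\big)\big((u_3+\delta\eta_2)^2-4\delta^2\big).$$

Then $Ep=\frac12\|h+h\circ\tau\|^2+\frac14\lambda^2$, where $\lambda=4\delta^2-\|h+\delta\xi\|^2$.

Assume that $\Gamma(h)=0$. Then

$$2h+h\circ\tau+h\circ\tau^{-1}=\lambda(h+\delta\xi)\quad\text{a.s. on }\{|h|<1\},\tag{5}$$

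and comparison with $h'=0$ gives

$$\|h+h\circ\tau\|^2\le\lambda\langle h+\delta\xi,h\rangle.\tag{6}$$

If $\lambda<0$, then $\langle h+\delta\xi,h\rangle\le0$. If $\lambda=0$, then $h\circ\tau=-h$, so $h=0$ by ergodicity of $\tau^2$. In both cases $\|h+\delta\xi\|\le\delta$, which gives $\lambda\ge3\delta^2$, a contradiction. Hence

$$0<\lambda\le4\delta^2,\qquad\|h+\delta\xi\|<2\delta,\qquad\|h\|<3\delta.$$

Define $\varphi\in(0,\pi/2)$ by $2\cos\varphi=2-\lambda$, so that $\sin^2\varphi=\lambda(1-\lambda/4)$. Set

$$x_n=(-1)^nh\circ\tau^n,\quad\xi_n=(-1)^n\xi\circ\tau^n,\quad Y_n=\frac{x_{n+1}-e^{-i\varphi}x_n}{\sin\varphi},\quad\sigma=\frac{\lambda\delta}{\sin\varphi}.$$

We have $|Y_n|^2\sin^2\varphi=(x_{n+1}-x_n)^2+\lambda x_nx_{n+1}$. By (6), the expectation of this quantity is at most $15\lambda\delta^2$, so $\|Y_n\|\le4\delta$.

Since $\operatorname{Im}Y_n=x_n$, we have $|Y_n|\ge1$ when $|x_n|=1$. When $|x_n|<1$, equation (5) reads

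$$Y_n=e^{i\varphi}Y_{n-1}-\sigma\xi_n.\tag{7}$$

As $0<\sigma\le3\delta^2$, we can choose an integer $L$ with $\kappa=\sigma\sqrt L\in[\frac1{10},\frac15]$. Put

$$W_j=\sigma\sum_{n=0}^{j-1}e^{in\varphi}\xi_{-n},\qquad W^*=\max_{j\le L}|W_j|.$$

By (7), $Y_0=e^{ij\varphi}Y_{-j}-W_j$ as long as $|x_{-n}|<1$ for $0\le n<j$. If $|x_{-j}|=1$ for some $0\le j<L$, the least such $j$ gives $1\le|Y_0|+W^*$. Otherwise $|W_L|\le|Y_0|+|Y_{-L}|$. In either case,

$$|W_L|\le|Y_0|+|Y_{-L}|+|W_L|\,(|Y_0|+W^*).\tag{8}$$

The $\xi_n$ are independent signs, so $E|W_L|^2=\kappa^2$ and $E|W_L|^4\le3\kappa^4$. Hölder's inequality gives $E|W_L|\ge\kappa/\sqrt3$, and Doob's inequality gives $\|W^*\|\le2\kappa$. Taking expectations in (8), we obtain

$$0.017<\kappa(1/\sqrt3-2\kappa)\le8\delta+4\delta\kappa<0.009,$$

a contradiction. □

To exclude approximate solutions, we start from a parity rule on a binary tree. This idea is due to Simon and Tomkowicz [15]. Our proof compares two coupled copies of the tree, as in the study of endogeny in [1].

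Let $T$ be the space of configurations on the infinite rooted binary tree in which each vertex carries an independent uniform mark in $\{-1,1\}\times[-\frac12,\frac12]$. Denote by $(\xi,\vartheta)$ the mark of the root, and by $\tau_1\omega,\tau_2\omega$ the two subtrees. Fix a smooth $\chi:\mathbb R\to[-1,1]$ with $\chi(t)=\operatorname{sign}t$ for $|t|\ge0.1$, and define

$$Rh=\xi\,\chi\big((h\circ\tau_1)(h\circ\tau_2)-\vartheta\big).$$

**Lemma 7.** *For every measurable $h:T\to[-1,1]$, we have $\|h-Rh\|^2\ge c_0:=1/8000$.*

**Proof.** Set $\varepsilon=P(|h-Rh|>0.1)$, $\nu=P(|h|<0.9)$ and $\sigma=\operatorname{sign}h$, with $\operatorname{sign}0=1$. If both $|h\circ\tau_i|\ge0.9$, then $Rh=\xi(\sigma\circ\tau_1)(\sigma\circ\tau_2)$. Given any two subtrees, the probability that $|Rh|<1$ is at most $1/5$. Hence $\nu\le\varepsilon+2\nu/5$, and

$$P\big(\sigma\ne\xi(\sigma\circ\tau_1)(\sigma\circ\tau_2)\big)\le\varepsilon+2\nu\le5\varepsilon.$$

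Obtain $\omega^\rho$ from $\omega$ by resampling each mark independently with probability $1-\rho$, and let $k(\rho)=E\sigma(\omega)\sigma(\omega^\rho)$. Independence of the root and the subtrees gives

$$|k(\rho)-\rho k(\rho)^2|\le20\varepsilon.$$

The function $k$ is continuous on $[0,1]$, because $\sigma$ is an $L^2$ limit of functions of finitely many marks. Also $k(1)=1$. If $\varepsilon<1/80$, then $k(0)<1/4$, so $k(\rho)=1/2$ for some $\rho$. This gives $1/4\le20\varepsilon$, a contradiction. Thus $\|h-Rh\|^2\ge\varepsilon/100\ge c_0$. □

It remains to encode $R$ in a zero-sum problem. The use of shifted copies of an auxiliary game for this purpose was suggested by the finite-dimensional hardness reduction in [4].

**Lemma 8.** *There is a polynomial model with $\inf\Gamma>0$.*

**Proof.** It suffices to find a $C^1$ model. Indeed, approximating $p$ by polynomials in $C^1$ on a compact cube changes $\Gamma$ by a uniformly small amount.

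Let $\omega,\omega'\in T$ be independent, and let $a=(\iota,l)$ range over $\{-1,1\}\times\{0,\dots,7\}$. The minimizing unknowns are $z(\omega)$ and $x^a(\omega,\omega')$. The maximizing unknowns are $y^a(\omega,\omega')$. The operator $R$ acts on $x^a$ in the variable $\omega'$. For a large number $L$, set

$$d=z-Rz,\quad s_a=(\iota d)_+^2,\quad\varphi_a=\iota Lz+l\pi/4,\quad f(\varphi)=(\sin\varphi)_+^2,\quad g(\varphi)=(\cos\varphi)_+^2,$$

$$p=\frac1L\sum_as_a\big[f(\varphi_a)(x^a-y^a)^2-g(\varphi_a)(y^a-Rx^a)^2\big].$$

This is a $C^1$ function of the root marks and of the unknowns evaluated at finitely many signals, so it defines a model.

Let $U_a(\omega)$ and $V_a(\omega)$ be the integrals of $(x^a-y^a)^2$ and $(y^a-Rx^a)^2$ over $\omega'$. By Lemma 7,

$$U_a+V_a\ge c_0/2.\tag{9}$$

Suppose that $\Gamma\to0$ along a sequence of strategies. As test strategies, replace $x^a$ by $y^a$ where $g(\varphi_a)=0$, and replace $y^a$ by $Rx^a$ where $f(\varphi_a)=0$. Both events depend on $\omega$ only. We obtain

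$$E[s_af(\varphi_a)U_a;\ g(\varphi_a)=0]\to0,\qquad E[s_ag(\varphi_a)V_a;\ f(\varphi_a)=0]\to0.$$

Put $Q_a=f'(\varphi_a)U_a-g'(\varphi_a)V_a$. Since $|f'|\le2\sqrt f$ and $|g'|\le2\sqrt g$, the Cauchy–Schwarz inequality gives

$$E[s_a|Q_a|;\ f(\varphi_a)g(\varphi_a)=0]\to0.\tag{10}$$

On the complementary event, $Q_a=(U_a+V_a)\sin2\varphi_a\ge0$. For every $\omega$ and $\iota$, some $l$ gives $\varphi_a\in[\pi/8,3\pi/8]$ modulo $2\pi$. For this $l$ we have $Q_a\ge c_0/3$ by (9).

Finally, take $Rz$ as the test value for $z$. Differentiating the factors $s_a$ contributes at most $C/L$ in absolute value, with $C$ independent of $L$ and of the strategy. Differentiating the $\varphi_a$ contributes $E\sum_a(\iota d)_+^3Q_a$. By (10) and Lemma 7,

$$\Gamma\ge\frac{c_0}3E|d|^3-\frac CL-o(1)\ge\frac{c_0^{5/2}}3-\frac CL-o(1).$$

For $L$ large enough, this is a contradiction. □

## 6. Characterization results

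We can now state the main results.

**Theorem 1.** *Let $A$ have positive diagonal. Then VI (1) is solvable in every environment if and only if each component of $A$ is relatively monotone or balanced.*

**Proof.** Sufficiency is given by Lemma 1. If some component has neither property, apply Lemma 5 to the model of Lemma 6. □

**Theorem 2.** *Let $A$ have positive diagonal. Then VI (1) is approximately solvable in every environment if and only if each component of $A$ is relatively monotone, balanced, or of saddle type.*

**Proof.** Sufficiency is given by Lemma 1. If some component has none of these properties, apply Lemma 5 to the model of Lemma 8. □

For $m=2$ a solution always exists. Indeed, $A$ is balanced if $a_{12}a_{21}\ge0$. Otherwise the weights $(|a_{21}|,|a_{12}|)$ cancel the off-diagonal terms. Both kinds of failure occur from $m=3$ on.

**Example 1.** Let $m\ge3$, $a_{ss}=1$, and $a_{st}=c$ for $s\ne t$. The matrix is balanced for $c\le0$ and positive semidefinite for $0\le c\le1$. For $c>1$ it reverses $(1,-1,0,\dots,0)$, so it is not relatively monotone. It is not balanced either, since three signs cannot be pairwise opposite.

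Hence solutions exist in every environment exactly when $c\le1$. Since $A$ is symmetric, approximate solutions exist for all $c$. Here all players may be regarded as minimizing the common cost $E[\frac12\langle Au,u\rangle+\langle q,u\rangle]$. Thus a three-person quadratic team, with compact action intervals and a cost strictly convex in each action, can have no person-by-person optimal policy.

**Example 2.** Let $m\ge3$ be odd, $c>0$, and $(Ax)_s=x_s+cx_{s+1}$ with indices modulo $m$. This is a P-matrix for every $c$, so the deterministic problem always has a unique solution. It is neither balanced nor symmetrizable.

The number $1-c\cos(\pi/m)$ is both the least eigenvalue of the symmetric part of $A$ and the least real part of an eigenvalue of $A$. Hence $A$ is relatively monotone exactly when $c\le\sec(\pi/m)$; this is the secant criterion, cf. [2]. Up to this threshold, VI (1) is always solvable. Beyond it, there is an environment in which the gap is bounded away from zero. For three players the threshold is $c=2$.

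## 7. Conclusions

For box-constrained affine VIs with scalar variables, positive diagonal and arbitrary information, we have determined the matrices that guarantee exact solutions and those that guarantee approximate ones. In particular, for irreducible unbalanced matrices, the relative monotonicity assumed in [8] is necessary as well as sufficient for solvability in every environment.

The positive diagonal was used to add diagonal terms to lifts, and the order argument in Lemma 1 uses scalar variables. We have not treated zero diagonal entries, vector blocks or nonlinear mappings, for which the list of classes may be different.
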